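\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bR}{\bm{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The price of equivariance: sharp bounds for graph-based spherical CNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph convolution on the sampled sphere is cheap if the graph is sparse, but it is then only approximately equivariant to rotations.
The convergence theorem behind DeepSphere gives equivariance for complete graphs, in the limit of infinitely many pixels.
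We determine the tradeoff at finite resolution.
On every quasi-uniform sampling with $n$ pixels, the smallest equivariance error of a $k$-nearest-neighbor Laplacian on signals of bandwidth $\ell\le c\sqrt n$ is $(\ell^2/n)^{\Theta(\sqrt k)}$ for $C\le k\le c\ell^2$, and zero for $k\ge C\ell^2$.
The lower bound allows arbitrary real weights.
The upper bound is attained by an undirected graph with vertex masses and nonnegative, nearly Gaussian weights.
With a bounded number of neighbors, its Laplacian converges uniformly to the Laplace--Beltrami operator at rate $1/n$.
We also find the exact range of kernel widths for which the original theorem holds.
\end{abstract}

\section{Introduction}

Sky maps, global weather fields and panoramic images are signals on the sphere.
A convolution for such signals should commute with rotations, and it should remain affordable on millions of pixels.
Convolutions computed by spherical harmonic transforms \citep{cohen,esteves} meet the first requirement, but are global operations.
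DeepSphere \citep{deepsphere} uses instead polynomials in the Laplacian of a $k$-nearest-neighbor ($k$-NN) graph on the $n$ pixels.
Its authors observe experimentally that $k$ trades cost for equivariance.
Their main theorem says that, on equal-area samplings, the Laplacian of the \emph{complete} graph with Gaussian weights converges pointwise to the Laplace--Beltrami operator, and is therefore equivariant in the limit.
It states no rate and does not cover sparse graphs.

Rates are known for kernel weights on random samples \citep{singer,hein,calder,cheng}, in the line of work started by \citet{belkin}.
For deterministic samples there are pointwise \citep{bsw} and spectral \citep{bik} results.
All of these need a number of neighbors that grows with $n$.
Meshfree finite differences reach a prescribed order with small stencils \citep{seibold,davydov,erb}, but they are computed one vertex at a time and do not in general define an undirected graph with nonnegative weights.

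Other works aim at symmetry directly.
Convolutions evaluated by quadrature \citep{ocampo,williamson} are exactly equivariant when both the signal and the filter are band-limited, which a filter supported in a small cap can only be approximately.
\citet{izmestiev} give nonnegative weights on spherical Delaunay triangulations for which the harmonics of degree one are exact eigenvectors.
\citet{voller} reduce the splitting of the higher eigenspaces numerically, by moving the vertices.
We know of no earlier result that determines how the best attainable equivariance error depends on $k$.

In this work, we prove upper and lower bounds for that error which match up to the constant in the exponent.
They show that, on any quasi-uniform sampling, the number of neighbors needed to reach an error $\varepsilon$ on signals of bandwidth $\ell\le c\sqrt n$ is
\begin{equation}\label{eq:cost}
 k\asymp\min\Big\{\ell,\ 1+\frac{\log(1/\varepsilon)}{\log(n/\ell^2)}\Big\}^2 .
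\end{equation}
The graph that attains this bound also strengthens the convergence theorem of \citet{deepsphere}: the graph is sparse, equal areas are not needed, and the convergence is uniform with the best rate that nonnegative weights allow.

\section{Method}

\paragraph{Notation.}
Let $\mu$ be the uniform probability measure on $\Sp$, and let $\Delta=-\operatorname{div}\nabla$.
Distances are Euclidean, so the cap $B(x,s)=\{y\in\Sp:\norm{x-y}\le s\}$ has measure $s^2/4$ for $s\le2$.
The space $\Pi_\ell$ of signals of bandwidth $\ell$ consists of the real polynomials of degree at most $\ell$, restricted to $\Sp$.
Rotations act by $R(g)f(x)=f(g^{-1}x)$, and the norms $\norm{f}_{C^j}$ are taken rotation invariant.
The letters $c,C$ denote positive constants that may change from line to line.
They are absolute unless stated otherwise.

\paragraph{Sampling.}
A sampling is a set $\V=\{x_1,\dots,x_n\}\subset\Sp$ with a partition of $\Sp$ into Borel patches $\sigma_i\subset B(x_i,d)$ of positive measure.
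We call $d$ its resolution.
Any finite set qualifies, with its Voronoi cells and its covering radius.
Let $q=\min_{i\ne j}\norm{x_i-x_j}$.
The sampling is \emph{equal-area} if $\mu(\sigma_i)=1/n$ for all $i$, and \emph{$\gamma$-quasi-uniform}, for $\gamma\ge1$, if $d\le\gamma q$.
The HEALPix samplings are quasi-uniform with $\gamma$ independent of $n$ \citep{hardin}.

\paragraph{Graph.}
By a Laplacian we mean a nonzero matrix of the form
\begin{equation}\label{eq:laplacian}
 (\bL\bm v)_i=\sum_{j\ne i}b_{ij}(v_i-v_j),\qquad b_{ij}\in\R .
\end{equation}
It is a $k$-NN Laplacian if $b_{ij}=0$ unless one of $x_i,x_j$ is among the $k$ nearest neighbors of the other, with ties broken arbitrarily.
Our lower bound holds in this generality.
The Laplacians that we construct come from undirected graphs: $b_{ij}=w_{ij}/\omega_i$, with edge weights $w_{ij}=w_{ji}\ge0$ and vertex masses $\omega_i>0$.

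\paragraph{Convolution.}
A graph filter is a polynomial in $\bL$.
For a $k$-NN Laplacian, a filter of fixed order costs $O(kn)$ operations.
Filters commute with whatever $\bL$ commutes with, so we study $\bL$ itself.

\section{Graph convolution and equivariance}

\subsection{Problem formulation}

We use the error measures of \citet{deepsphere}.
Let $Tf=(f(x_i))_{i}$.
A \emph{reconstruction} at bandwidth $\ell$ is a linear map $I:\R^n\to C(\Sp)$ such that $ITf=f$ for all $f\in\Pi_\ell$.
It lets rotations act on samples, by $\bR(g)=TR(g)I$.
The normalized equivariance error and its mean are
\begin{equation}\label{eq:error}
 E_{\bL}(f,g)=\frac{\norm{\bR(g)\bL Tf-\bL\bR(g)Tf}_\V^2}{\norm{\bL Tf}_\V^2},
 \qquad
 \overline E_{\bL,\ell}=\mathbb E\,E_{\bL}(f,g).
\end{equation}
Here $\norm{\bm v}_\V^2=\sum_i\mu(\sigma_i)v_i^2$, which on equal-area samplings is the Euclidean norm up to a factor.
In the mean, $g$ is uniform on $SO(3)$ and $f$ is an independent white noise in $\Pi_\ell$.
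That is, $f=(\ell+1)^{-1}\sum_j\xi_jY_j$, with $(Y_j)$ an orthonormal basis of $\Pi_\ell\subset L^2(\mu)$ and $\xi_j$ independent standard Gaussians.
The problem is to make these errors small for given $\V$, $k$ and $\ell$.

\subsection{Finding a weighting scheme}

\paragraph{Gaussian weights.}
\citet{deepsphere} analyze the operator
\[
 \hat L_n^tf(y)=\frac1{nt^2}\sum_{i=1}^n e^{-\norm{x_i-y}^2/4t}\,\big(f(y)-f(x_i)\big)
\]
on equal-area samplings with $d=O(n^{-\alpha})$, $0<\alpha\le1/2$.
For $t=n^\beta$ with $-2\alpha/5<\beta<0$, they prove that $\hat L_n^tf\to\Delta f$ and $R(g)\hat L_n^tf-\hat L_n^tR(g)f\to0$ pointwise.\footnote{Their theorems 3.1 and 3.2 are stated for Lipschitz $f$. The first needs $\Delta f(y)$ to exist, and its proof invokes a result for smooth functions, so we read it for smooth $f$.}
Our first result finds how far these weights can go.

\begin{theorem}\label{th:gauss}
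(a) On an equal-area sampling, for $d^2\le t\le1$ and $g\in SO(3)$,
\[
 \norm{\hat L_n^tf-\Delta f}_\infty\le Ct\norm f_{C^4}+C\frac dt\Lip(f),
 \qquad
 \norm{R(g)\hat L_n^tf-\hat L_n^tR(g)f}_\infty\le C\frac dt\Lip(f).
\]
If $d=O(n^{-\alpha})$ and $t=n^\beta$ with $-\alpha<\beta<0$, the first norm tends to zero for every $f\in C^2$, and the second for every Lipschitz $f$.

(b) Let $0<\alpha\le1/2$ and $t=n^\beta$ with $\beta\le-\alpha$.
There are equal-area samplings with $d=O(n^{-\alpha})$, a linear function $f$, a point $y$ and a rotation $g$ for which both limits fail at $y$.
\end{theorem}

The kernel covers about $nt$ pixels.
Even for $\alpha=1/2$, the hypotheses therefore guarantee convergence only if it covers many more than $\sqrt n$ of them.
To go further under these hypotheses, the weights must change.

\paragraph{Corrected weights.}
A small change is enough.
Consider the truncated Gaussian
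\[
 K(x,y)=e^{-\norm{x-y}^2/4t}\,\mathbf 1_{\{\norm{x-y}\le r\}} .
\]

\begin{theorem}\label{th:weights}
There are absolute constants $A,M,c_0>0$ with the following property.
Take any sampling and any integer $m\ge4$ with $Mmd\le1$, and set
\[
 r=Mmd,\qquad t=\frac{r^2}{4Am},\qquad N=\lfloor c_0/d\rfloor .
\]
There are masses $\frac12\mu(\sigma_i)\le\omega_i\le\frac32\mu(\sigma_i)$ such that $\nu=\sum_i\omega_i\delta_{x_i}$ agrees with $\mu$ on $\Pi_{2N}$, and a symmetric function $W$ on $\Sp\times\Sp$, such that $|W-K|\le2^{-m}K$ and
\begin{equation}\label{eq:exact}
 \sum_j\omega_jW(y,x_j)p(x_j)=\int K(y,x)p(x)\dd\mu(x)
 \qquad\text{for all }y\in\Sp,\ p\in\Pi_m .
\end{equation}
\end{theorem}

Two features matter.
The radius $r$ is only linear in the degree $m$, and exactness is obtained together with symmetry and nonnegativity.
With $\kappa=\frac14\int K(y,x)\norm{x-y}^2\dd\mu(x)$, which does not depend on $y$, we define the edge weights and the extended graph Laplacian by
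\begin{equation}\label{eq:weights}
 w_{ij}=\frac{\omega_i\omega_j}{\kappa}W(x_i,x_j),
 \qquad
 \cL f(y)=\frac1\kappa\sum_j\omega_jW(y,x_j)\big(f(y)-f(x_j)\big).
\end{equation}
The Laplacian $\bL$ of this graph satisfies $\bL Tf=T\cL f$.
It is self-adjoint and positive semidefinite in $L^2(\nu)$.
Each vertex has $O(m^2)$ neighbors if the sampling is quasi-uniform, or equal-area with $\alpha=1/2$.
As reconstruction we use the discrete spherical harmonic transform $I\bm v=\sum_j\langle\bm v,TY_j\rangle_{L^2(\nu)}Y_j$, where $(Y_j)$ is an orthonormal basis of $\Pi_N$.

\subsection{Analysis of the corrected weighting scheme}

\paragraph{Convergence.}
The next theorem assumes neither equal areas nor separation of the pixels.

\begin{theorem}\label{th:upper}
In the setting of theorem~\ref{th:weights}, the following hold for every $g\in SO(3)$.
\begin{itemize}
\item[(a)] $\norm{\cL f-\Delta f}_\infty\le Cmd^2\norm f_{C^4}$. For every $f\in C^2$, $\cL f\to\Delta f$ uniformly as $md^2\to0$.
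\item[(b)] $\norm{R(g)\cL f-\cL R(g)f}_\infty\le C_m\,d^{\,m-1}\norm f_{C^{m+1}}$, where $C_m$ depends only on $m$.
\item[(c)] Every sampled spherical harmonic of degree $l\le m$ is an eigenvector of $\bL$, with an eigenvalue that is the same for all harmonics of degree $l$. For nonconstant $f\in\Pi_m$, $E_{\bL}(f,g)=0$.
\item[(d)] For $1\le\ell\le c/d$ and nonconstant $f\in\Pi_\ell$, $E_{\bL}(f,g)\le(C\ell d)^{m-3}$.
\end{itemize}
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
 & pixels under the kernel & best bound on the \\
 & needed for convergence & error to $\Delta f$ \\
\midrule
Gaussian weights, proof of \citet{deepsphere} & $\gg n^{4/5}$ & $n^{-1/7}$\\
Gaussian weights, theorem~\ref{th:gauss} & $\gg n^{1/2}$ & $n^{-1/4}$\\
corrected weights, theorem~\ref{th:upper} & $O(1)$ & $n^{-1}$\\
\bottomrule
\end{tabular}
\caption{Guarantees for smooth $f$ on equal-area samplings with $d=O(n^{-1/2})$. The first rate is not stated by \citet{deepsphere}. It comes from balancing their bound $O(n^{-1/2}t^{-5/2})$ with the bias $O(t)$.}
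\label{tab:rates}
\end{table}

Table~\ref{tab:rates} compares part (a) with the guarantees for Gaussian weights.
On quasi-uniform samplings, no nonnegative weights can improve on the rate $1/n$, by the classical saturation argument for positive operators.
Indeed, $f=\norm{\cdot-x_i}^2$ has $\Delta f(x_i)=-4$ and $\Delta(f^2)(x_i)=0$, while $|(\bL T(f^2))_i|\ge q^2|(\bL Tf)_i|$.

The masses are needed for part (c).
With equal masses and symmetric weights, an eigenvector with nonzero eigenvalue has zero sum, so a connected graph could satisfy (c) only on a spherical $m$-design.

\paragraph{Optimality.}
Part (d) has a converse.
It applies to every local Laplacian, whether or not it approximates $\Delta$.

\begin{theorem}\label{th:lower}
Let $D\ge1$, and let $\bL$ be any Laplacian \eqref{eq:laplacian} with $b_{ij}=0$ whenever $\norm{x_i-x_j}>Dq$.
If $CD\le\ell\le1/q$, then for every reconstruction at bandwidth $\ell$,
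\[
 \overline E_{\bL,\ell}\ge(c\,\ell q)^{CD}.
\]
\end{theorem}

The two bounds combine into our main result.
Let $E^*(k,\ell)$ be the infimum of $\overline E_{\bL,\ell}$ over all $k$-NN Laplacians and all reconstructions.

\begin{theorem}\label{th:main}
For every $\gamma\ge1$ there are $c,C>0$, depending only on $\gamma$, such that on every $\gamma$-quasi-uniform sampling, for $1\le k<n$ and $1\le\ell\le c\sqrt n$,
\[
\begin{aligned}
 E^*(k,\ell)&\le(\ell^2/n)^{c\sqrt k}&&\text{if }k\ge C,\\
 E^*(k,\ell)&\ge(\ell^2/n)^{C\sqrt k}&&\text{if }k\le c\ell^2,\\
 E^*(k,\ell)&=0&&\text{if }k\ge C\ell^2 .
\end{aligned}
\]
For each $k\ge C$, one graph of the form \eqref{eq:weights} attains the upper bounds for all bandwidths, signals and rotations at once.
For $0<\varepsilon<1$, the least $k$ with $E^*(k,\ell)\le\varepsilon$ satisfies \eqref{eq:cost}, with constants depending only on $\gamma$.
\end{theorem}

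For instance, if $\ell$ is a fixed small multiple of $\sqrt n$ and $n$ is large, a small error $\varepsilon$ costs $\Theta(\log^2(1/\varepsilon))$ neighbors.
Exact equivariance at bandwidth $\ell$ costs $\Theta(\ell^2)$ neighbors, however fine the sampling is.
The optimal graph has kernel width $t\asymp\sqrt k/n$, which is consistent with the observation of \citet{deepsphere} that the best width depends on both $k$ and $n$.

\section{Conclusion}

The tradeoff between cost and equivariance in nearest-neighbor spherical convolutions follows the same law on all quasi-uniform samplings.
The logarithm of the inverse error is of order $\sqrt k\log(n/\ell^2)$, until the error vanishes at $k\asymp\ell^2$.
Negative or non-symmetric weights can improve only the constants.

These results have limits.
The constants are not optimized and we report no experiments, so we make no claim about the values $k\le40$ used in DeepSphere's learning tasks.
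Pooling and nonlinearities are not covered.
The lower bound concerns local graphs and signals that fill the band $\Pi_\ell$, and does not apply to signals of a single degree.

Two questions remain open: the sharp constant in the exponent, and whether $k$ well-chosen distant neighbors can do substantially better than the $k$ nearest ones.

\begin{thebibliography}{99}\small
\bibitem[Belkin and Niyogi(2008)]{belkin} M. Belkin and P. Niyogi. Towards a theoretical foundation for Laplacian-based manifold methods. \emph{J. Comput. Syst. Sci.}, 74, 2008.
\bibitem[Belkin et~al.(2008)]{bsw} M. Belkin, J. Sun, and Y. Wang. Discrete Laplace operator on meshed surfaces. In \emph{SoCG}, 2008.
\bibitem[Burago et~al.(2014)]{bik} D. Burago, S. Ivanov, and Y. Kurylev. A graph discretization of the Laplace--Beltrami operator. \emph{J. Spectr. Theory}, 4, 2014.
\bibitem[Calder and Garc\'ia~Trillos(2022)]{calder} J. Calder and N. Garc\'ia Trillos. Improved spectral convergence rates for graph Laplacians on $\varepsilon$-graphs and $k$-NN graphs. \emph{Appl. Comput. Harmon. Anal.}, 60, 2022.
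\bibitem[Cheng and Wu(2021)]{cheng} X. Cheng and N. Wu. Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation. arXiv:2101.09875, 2021.
\bibitem[Cohen et~al.(2018)]{cohen} T. Cohen, M. Geiger, J. K\"ohler, and M. Welling. Spherical CNNs. In \emph{ICLR}, 2018.
\bibitem[Dai and Xu(2013)]{daixu} F. Dai and Y. Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.
\bibitem[Daubechies(1993)]{daubechies} I. Daubechies. Orthonormal bases of compactly supported wavelets II. \emph{SIAM J. Math. Anal.}, 24, 1993.
\bibitem[Davydov and Schaback(2016)]{davydov} O. Davydov and R. Schaback. Optimal stencils in Sobolev spaces. arXiv:1611.04750, 2016.
\bibitem[Defferrard et~al.(2020)]{deepsphere} M. Defferrard, M. Milani, F. Gusset, and N. Perraudin. DeepSphere: a graph-based spherical CNN. In \emph{ICLR}, 2020. arXiv:2012.15000.
\bibitem[Erb et~al.(2023)]{erb} W. Erb, T. Hangelbroek, F. J. Narcowich, C. Rieger, and J. D. Ward. Highly localized RBF Lagrange functions for finite difference methods on spheres. arXiv:2302.08470, 2023.
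\bibitem[Esteves et~al.(2018)]{esteves} C. Esteves, C. Allen-Blanchette, A. Makadia, and K. Daniilidis. Learning SO(3) equivariant representations with spherical CNNs. In \emph{ECCV}, 2018.
\bibitem[Ferreira and Kempf(2006)]{ferreira} P. J. S. G. Ferreira and A. Kempf. Superoscillations: faster than the Nyquist rate. \emph{IEEE Trans. Signal Process.}, 54, 2006.
\bibitem[Gigante and Leopardi(2017)]{gigante} G. Gigante and P. Leopardi. Diameter bounded equal measure partitions of Ahlfors regular metric measure spaces. \emph{Discrete Comput. Geom.}, 57, 2017. arXiv:1510.05236.
\bibitem[Hardin et~al.(2016)]{hardin} D. P. Hardin, T. Michaels, and E. B. Saff. A comparison of popular point configurations on $\Sp$. \emph{Dolomites Res. Notes Approx.}, 9, 2016.
\bibitem[Hein et~al.(2007)]{hein} M. Hein, J.-Y. Audibert, and U. von Luxburg. Graph Laplacians and their convergence on random neighborhood graphs. \emph{JMLR}, 8, 2007.
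\bibitem[Hicken et~al.(2024)]{hicken} J. Hicken, G. Yan, and S. Kaur. Constructing stable, high-order finite-difference operators on point clouds over complex geometries. arXiv:2409.00809, 2024.
\bibitem[Izmestiev and Lam(2024)]{izmestiev} I. Izmestiev and W. Y. Lam. Discrete Laplacians -- spherical and hyperbolic. arXiv:2408.04877, 2024.
\bibitem[Mhaskar et~al.(2001)]{mnw} H. N. Mhaskar, F. J. Narcowich, and J. D. Ward. Spherical Marcinkiewicz--Zygmund inequalities and positive quadrature. \emph{Math. Comp.}, 70, 2001.
\bibitem[Narcowich et~al.(2006)]{npw} F. J. Narcowich, P. Petrushev, and J. D. Ward. Localized tight frames on spheres. \emph{SIAM J. Math. Anal.}, 38, 2006.
\bibitem[Ocampo et~al.(2023)]{ocampo} J. Ocampo, M. A. Price, and J. D. McEwen. Scalable and equivariant spherical CNNs by discrete-continuous (DISCO) convolutions. In \emph{ICLR}, 2023.
\bibitem[Seibold(2008)]{seibold} B. Seibold. Minimal positive stencils in meshfree finite difference methods for the Poisson equation. arXiv:0802.2674, 2008.
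\bibitem[Singer(2006)]{singer} A. Singer. From graph to manifold Laplacian: the convergence rate. \emph{Appl. Comput. Harmon. Anal.}, 21, 2006.
\bibitem[V\"oller et~al.(2026)]{voller} J. V\"oller, G. Makris, F. Hassler, and S. Wessel. Spectral optimization of spherical lattices and applications to classical and quantum interacting spin systems. arXiv:2610.12663, 2026.
\bibitem[Wendland(2001)]{wendland} H. Wendland. Local polynomial reproduction and moving least squares approximation. \emph{IMA J. Numer. Anal.}, 21, 2001.
\bibitem[Williamson et~al.(2026)]{williamson} J. Williamson, N. Jeffrey, and L. Whiteway. Learning without relearning physical symmetry: an SO(3)-equivariant convolutional network (CNN) on the sphere. arXiv:2610.23821, 2026.
\end{thebibliography}

\newpage
{\LARGE\sc Supplementary Material}
\appendix

\section{Proof of theorem \ref{th:gauss}}

\paragraph{Preliminaries.}
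Fix $y\in\Sp$.
Under $\mu$, the variable $v=\norm{x-y}^2/4$ is uniform on $[0,1]$.
Let $\xi$ be the orthogonal projection of $x$ on the plane $y^\perp$, so that $|\xi|^2=\norm{x-y}^2-\norm{x-y}^4/4$.
Near $y$, $\xi$ is a chart in which the metric is Euclidean up to $O(|\xi|^2)$.
Let $F_j$ be the Taylor polynomial of degree $j$ of $f$ at $y$ in this chart.
As a function of $x$ it lies in $\Pi_j$, and
\begin{equation}\label{eq:taylor}
 |f(x)-F_j(x)|\le C_j\norm f_{C^{j+1}}\norm{x-y}^{j+1}\qquad\text{for all }x\in\Sp .
\end{equation}
This is Taylor's theorem on $B(y,1)$, and it is trivial elsewhere.
The following standard computation serves both weighting schemes.

\begin{prop}\label{prop:taylor}
Let $\zeta$ be a finite nonnegative measure that agrees on $\Pi_3$ with a measure invariant under the rotations about $y$.
Let $M_j=\int\norm{x-y}^j\dd\zeta(x)$, and suppose that $|M_2-4|+M_4\le Ct$ with $t\le1$. Then
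\[
 \Big|\int\big(f(y)-f(x)\big)\dd\zeta(x)-\Delta f(y)\Big|\le Ct\norm f_{C^4}.
\]
For fixed $f\in C^2$, the left side tends to zero with $t$, uniformly in $y$ and $\zeta$.
\end{prop}
\begin{proof}
By invariance, the moments of $\xi$ of orders one and three vanish, and its matrix of second moments is $\frac12(M_2-M_4/4)$ times the identity.
Hence, for $j=2,3$,
\[
 \int\big(f(y)-F_j\big)\dd\zeta=\tfrac14(M_2-M_4/4)\,\Delta f(y)=(1+O(t))\,\Delta f(y).
\]
The first claim follows from \eqref{eq:taylor} with $j=3$.
If $f\in C^2$, then for every $\varepsilon>0$ we have $|f-F_2|\le\varepsilon\norm{x-y}^2+C_{\varepsilon,f}\norm{x-y}^4$, uniformly in $y$.
This gives the second claim.
\end{proof}

\paragraph{Building the proof.}
The gain over \citet{deepsphere} in part (a) comes from integrating the gradient of the summand, where they bound its maximum.

\begin{proof}[Proof of (a)]
Let $\phi(x)=e^{-\norm{x-y}^2/4t}(f(y)-f(x))$ and $\hat L^tf(y)=t^{-2}\int\phi\dd\mu$.
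Along any unit-speed arc, the derivative of $\phi$ at almost every point $x'$ is bounded by
\[
 \Lip(f)\Big(1+\frac{\norm{x'-y}^2}{2t}\Big)e^{-\norm{x'-y}^2/4t}\le C\Lip(f)\,e^{-\norm{x'-y}^2/8t}.
\]
Let $x\in\sigma_i$.
A point $x'$ of a shortest arc from $x$ to $x_i$ has $\norm{x'-x}\le d\le\sqrt t$, so $\norm{x'-y}^2\ge\frac12\norm{x-y}^2-t$.
Thus $|\phi(x)-\phi(x_i)|\le Cd\Lip(f)e^{-\norm{x-y}^2/16t}$.
The last exponential has integral at most $4t$.
Integrating over all the patches gives
\[
 \norm{\hat L_n^tf-\hat L^tf}_\infty\le C\Lip(f)\,d/t .
\]
The operator $\hat L^t$ commutes with rotations, which gives the equivariance bound.
The claims about $\Delta f$ follow from proposition~\ref{prop:taylor} with $\zeta=t^{-2}e^{-v/t}\mu$, for which $M_2=4t^{-2}\int_0^1ve^{-v/t}\dd v=4+O(t)$ and $M_4\le32t$.
\end{proof}

\begin{proof}[Proof of (b)]
By \citet[Theorem 2]{gigante}, for all large $n$ the sphere has a partition into sets of measure $1/n$ with $B(z_i,c_1n^{-1/2})\subset\sigma_i\subset B(z_i,Cn^{-1/2})$.
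Rotate it so that $z_1=y:=e_3$.
Write $x=(x^{(1)},x^{(2)},x^{(3)})$, let $f(x)=x^{(1)}$, and let $g$ be the half-turn about $y$.
Then $\Delta f(y)=0$ and $R(g)f=-f$, so the two errors at $y$ are $|\hat L_n^tf(y)|$ and $2|\hat L_n^tf(y)|$.

At least $cnt$ of the points $z_i$ lie in $B(y,\sqrt t/4)$.
If $nt$ exceeds a large constant, this follows by counting the patches that meet $B(y,\sqrt t/8)$.
Otherwise the point $z_1$ suffices.
Let $\delta=\min\{c_1n^{-\alpha}/2,\sqrt t/4\}$.
Form a second sampling, with the same patches, by turning these points about the axis $e_2$, from $e_3$ towards $e_1$, through an angle in $[\delta/2,\delta]$ that keeps all $n$ points distinct.
Both samplings are equal-area with $d=O(n^{-\alpha})$.
For $\alpha=1/2$, both are moreover quasi-uniform, with each point inside its patch.

The moving points stay in $B(y,\sqrt t/2)$.
There, the derivative of $x^{(1)}e^{-\norm{x-y}^2/4t}$ with respect to the angle is
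\[
 \Big(x^{(3)}-\frac{(x^{(1)})^2}{2t}\Big)e^{-\norm{x-y}^2/4t}\ge\Big(\frac78-\frac18\Big)e^{-1/16}>\frac12 .
\]
The two values of $\hat L_n^tf(y)$ therefore differ by at least $c\,nt\,\delta/(nt^2)=c\delta/t$.
Since $t\le n^{-\alpha}\le1$, this is bounded below by a positive constant.
For each $n$, keep the sampling with the larger value of $|\hat L_n^tf(y)|$.
\end{proof}

\section{Proof of theorem \ref{th:weights}}

\paragraph{Preliminaries.}
We use two published facts.
The first is the Funk--Hecke formula: a bounded kernel $h(x\cdot y)$ acts on the harmonics of degree $l$ as multiplication by $\int h(x\cdot y)P_l(x\cdot y)\dd\mu(y)$, where $P_l$ is the Legendre polynomial.
The second is the existence of localized polynomial kernels.

\begin{prop}[\citealp{npw}; \citealp{daixu}, Section 2.6]\label{prop:kernel}
For each integer $N\ge1$ there is a kernel $\Phi_N(x,y)$, a polynomial of degree at most $2N$ in $x\cdot y$, such that $\int\Phi_N(x,y)p(y)\dd\mu(y)=p(x)$ for all $p\in\Pi_N$, and
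\[
 |\Phi_N(x,y)|+N^{-1}|\nabla_x\Phi_N(x,y)|\le CN^2(1+N\norm{x-y})^{-6}.
\]
\end{prop}

The masses are positive quadrature weights in the sense of \citet{mnw}.
We include the short argument because we need two-sided bounds.

\begin{prop}\label{prop:quad}
There is $c_0\in(0,1]$ such that, if $N=\lfloor c_0/d\rfloor\ge1$, some masses $\frac12\mu(\sigma_i)\le\omega_i\le\frac32\mu(\sigma_i)$ make $\nu=\sum_i\omega_i\delta_{x_i}$ agree with $\mu$ on $\Pi_{2N}$.
In particular, $\nu(B(x,s))\le\frac32s^2$ for $s\ge d$.
\end{prop}
\begin{proof}
For $x\in\sigma_i$ we have $|\Phi_{2N}(x,y)-\Phi_{2N}(x_i,y)|\le CdN^3(1+N\norm{x-y})^{-6}$, because $Nd\le1$.
For $p\in\Pi_{2N}$ and $c_0$ small, it follows that
\[
 \sum_i\int_{\sigma_i}|p(x)-p(x_i)|\dd\mu(x)\le CNd\norm p_{L^1(\mu)}\le\tfrac13\norm p_{L^1(\mu)} .
\]
Hence $\sum_i\mu(\sigma_i)|p(x_i)|\ge\frac23\norm p_{L^1(\mu)}$, and the functional $p\mapsto\int p\dd\mu-\sum_i\mu(\sigma_i)p(x_i)$ is bounded by $\frac12\sum_i\mu(\sigma_i)|p(x_i)|$.
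By the Hahn--Banach theorem it equals $\sum_i\mu(\sigma_i)h_ip(x_i)$ for some $|h_i|\le\frac12$.
Take $\omega_i=(1+h_i)\mu(\sigma_i)$.
The last claim follows from $\nu(B(x,s))\le\frac32\mu(B(x,s+d))$.
\end{proof}

\paragraph{Building the proof.}
We first cut the quadrature error $\eta=\mu-\nu$ into local pieces that each annihilate polynomials.
These pieces give a symmetric correction of $K$ that satisfies \eqref{eq:exact}.
We then move the correction onto shorter edges, where $K$ is large enough to absorb it.
Each step may lose a factor $C^m$, which the Gaussian decay pays for at the end.
Local quadratures are also used by \citet{hicken}, to assemble summation-by-parts operators on point clouds.

Below, $m\ge1$, and a function $\varphi$ is identified with the measure $\varphi\mu$.

\begin{prop}\label{prop:split}
There is $C_1\ge1/c_0$ such that, if $\rho=C_1md\le1$, then $\eta=\sum_{z\in\mathcal Z}\eta_z$, where $\mathcal Z$ is a $\rho/2$-separated set and each signed measure $\eta_z$ is supported in $B(z,\rho)$, annihilates $\Pi_{3m}$, and satisfies $\norm{\eta_z}_\TV\le C^m\rho^2$.
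\end{prop}
\begin{proof}
Let $s=\rho/8m=C_1d/8$, with $C_1\ge8$.
For a measure $\tau$, let $S\tau(x)=\tau(B(x,s))/\mu(B(x,s))$.
The operator $S$ is symmetric and does not increase total variation.
It multiplies the harmonics of degree $l$ by a number $s_l$.
Since $1-P_l(x\cdot y)\le l(l+1)\norm{x-y}^2/4$, we have $s_l\ge\frac12$ for $l\le3m$.
Put $J_l=\mathrm{Id}-S/s_l$ and $J=J_0J_1\cdots J_{3m}$, so that $J$ vanishes on $\Pi_{3m}$.
We will write $\eta=J\psi$ and then cut $\psi$.

Let $X$ be the closed subspace of $L^\infty(\mu)$ orthogonal to $\Pi_{2N}$.
It is invariant under $S$.
For $\varphi\in X$, the function $S\varphi$ is Lipschitz with constant $4\norm\varphi_\infty/s$, because $\mu(B(x,s)\setminus B(x',s))\le s\norm{x-x'}/2$.
As $S\varphi\in X$,
\[
 |S\varphi(x)|=\Big|\int\Phi_N(x,y)\big(S\varphi(x)-S\varphi(y)\big)\dd\mu(y)\Big|\le\frac{C}{Ns}\norm\varphi_\infty\le\frac14\norm\varphi_\infty ,
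\]
where the last step holds for $C_1$ large, since $N\ge c_0/2d$.
By a Neumann series, each $J_l$ has an inverse on $X$ of norm at most $2$.

By proposition~\ref{prop:quad}, $S\eta\in X$ and $\norm{S\eta}_\infty\le6$.
Set $\varphi_{-1}=0$ and $\varphi_l=J_l^{-1}(\varphi_{l-1}+S\eta/s_l)$.
Then
\[
 J_l(\eta+\varphi_l)=\eta+\varphi_{l-1},\qquad\norm{\varphi_l}_\infty\le2\norm{\varphi_{l-1}}_\infty+24 .
\]
So $\psi=\eta+\varphi_{3m}$ satisfies $J\psi=\eta$, and $\norm{\varphi_{3m}}_\infty\le C^m$.

Let $\mathcal Z$ be a maximal $\rho/2$-separated set.
Partition the sphere into Borel cells contained in the caps $B(z,\rho/2)$, and let $\psi_z$ be the restriction of $\psi$ to the cell of $z$.
Then $\norm{\psi_z}_\TV\le C^m\rho^2$.
Take $\eta_z=J\psi_z$.
Each factor $J_l$ at most triples the total variation and enlarges the support by at most $s$, and $(3m+1)s\le\rho/2$.
Finally, $\int p\dd\eta_z=\int Jp\dd\psi_z=0$ for $p\in\Pi_{3m}$.
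\end{proof}

Next comes a local polynomial reproduction by least squares, as in \citet{wendland}.
We accept a norm exponential in $m$ in exchange for a radius linear in $m$.
We use stereographic coordinates $u\in\R^2$ centered at a point $z$, taken as the north pole:
\begin{equation}\label{eq:stereo}
 x(u)=\frac{(2u,\,1-|u|^2)}{1+|u|^2},\qquad
 \norm{x(u)-z}=\frac{2|u|}{\sqrt{1+|u|^2}},\qquad
 \mathrm d\mu=\frac{\mathrm du}{\pi(1+|u|^2)^2}.
\end{equation}

\begin{prop}\label{prop:local}
There is $C_2\ge C_1$ such that, for every $z\in\Sp$ and $C_2md\le s\le1$, some kernel $H_{z,s}$ has the following properties.
The function $H_{z,s}(\cdot,y)$ lies in $\Pi_m$, and is zero if $y\notin B(z,s)$.
For all $x,y\in\Sp$ and $p\in\Pi_m$,
\[
 \int H_{z,s}(x,y')p(y')\dd\nu(y')=p(x),\qquad
 |H_{z,s}(x,y)|\le\frac{C^m}{s^2}\Big(1+\frac{\norm{x-z}}s\Big)^{2m}.
\]
\end{prop}
\begin{proof}
We first show that, for all $0<s\le1$, $p\in\Pi_m$ and $x\in\Sp$,
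\begin{equation}\label{eq:growth}
 |p(x)|\le\frac{C^m}s\Big(1+\frac{\norm{x-z}}s\Big)^{2m}\Big(\int_{B(z,s)}p^2\dd\mu\Big)^{1/2}.
\end{equation}
In the coordinates \eqref{eq:stereo}, $p=Q(u)(1+|u|^2)^{-m}$ with $\deg Q\le2m$.
The square $[-s/4,s/4]^2$ is mapped into $B(z,s)$.
So the root mean square $\bar Q$ of $Q$ on this square is at most $C^ms^{-1}(\int_{B(z,s)}p^2\dd\mu)^{1/2}$.
Expand $Q$ in the orthogonal polynomials $P_a(4u_1/s)P_b(4u_2/s)$, $a+b\le2m$.
The coefficients are at most $(4m+1)\bar Q$, and $|P_a(w)|\le(1+2|w|)^a$ for real $w$.
Hence $|Q(u)|\le C^m(1+8|u|/s)^{2m}\bar Q$.
Dividing by $(1+|u|^2)^m$ and using \eqref{eq:stereo} gives \eqref{eq:growth}.

We now replace $\mu$ by $\nu$.
Let $s\ge\rho$ and $\chi(y)=(1-\norm{y-z}^2/s^2)_+^m$.
The function $\chi p^2$ equals an element of $\Pi_{3m}$ on $B(z,s)$ and vanishes outside.
So $\int\chi p^2\dd\eta_{z'}=0$ unless $B(z',\rho)$ meets both $B(z,s)$ and its complement.
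There are at most $Cs^2/\rho^2$ such $z'\in\mathcal Z$, and $\chi\le(4\rho/s)^m$ on their caps.
Therefore
\[
 \Big|\int\chi p^2\dd\eta\Big|\le\Big(\frac{C\rho}s\Big)^ms^2\sup_{B(z,s)}p^2\le\Big(\frac{C\rho}s\Big)^m\int\chi p^2\dd\mu .
\]
The second inequality uses \eqref{eq:growth} with radius $s/2$, and $\chi\ge(3/4)^m$ on $B(z,s/2)$.
Choose $C_2$ so that the last factor $C\rho/s$ is at most $\frac12$. Then
\[
 \int_{B(z,s)}p^2\dd\nu\ge\int\chi p^2\dd\nu\ge\frac12\Big(\frac34\Big)^m\int_{B(z,s/2)}p^2\dd\mu ,
\]
so \eqref{eq:growth} holds with $\nu$ in place of $\mu$ and a larger $C$.

In particular, $\Pi_m$ has a basis $(p_j)$ that is orthonormal for the restriction of $\nu$ to $B(z,s)$.
By duality, $(\sum_jp_j(x)^2)^{1/2}\le C^ms^{-1}(1+\norm{x-z}/s)^{2m}$.
Take $H_{z,s}(x,y)=\mathbf 1_{B(z,s)}(y)\sum_jp_j(x)p_j(y)$ and apply the Cauchy--Schwarz inequality.
\end{proof}

The next measures reproduce polynomials in both of their variables.
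They play on a scattered sampling the role that the scaling functions of coiflets \citep{daubechies} play on a grid.

\begin{prop}\label{prop:pi}
Let $s_*=C_2md\le1$.
There are signed measures $\pi_y$, $y\in\Sp$, supported in $B(y,2s_*)$ and with $\norm{\pi_y}_\TV\le C^m$, such that for all $p\in\Pi_m$,
\[
 \int p\dd\pi_y=p(y),\qquad\sum_j\omega_jp(x_j)\,\pi_{x_j}=p\mu .
\]
\end{prop}
\begin{proof}
Take $\pi_y=\delta_y+\sum_{z\in\mathcal Z}H_{z,s_*}(\cdot,y)\,\eta_z$.
Only the $z$ with $\norm{z-y}\le s_*$ contribute, and there are at most $C$ of them since $s_*/\rho$ is a constant.
This gives the support and the norm.
The first identity holds because $\eta_z$ annihilates $H_{z,s_*}(\cdot,y)\,p\in\Pi_{2m}$.
By proposition~\ref{prop:local}, the left side of the second is $p\nu+\sum_zp\,\eta_z=p\mu$.
\end{proof}

\begin{proof}[Proof of theorem \ref{th:weights}]
The constant $A\ge2$ is chosen at the end, and no constant $C$ in this proof depends on $A$ or $M$.
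Given $A$, take $M$ so large that
\[
 M^2\ge4A,\qquad\epsilon:=\frac{4s_*}r=\frac{4C_2}M\le\frac{e^{-A-2}}{2A}<\frac1{50}.
\]
Since $r\le1$, all the propositions above apply, and $m\le N$.

\emph{Step 1: a symmetric exact kernel.}
Let
\[
 \tilde K(x,y)=\iint K(x',y')\dd\pi_x(x')\dd\pi_y(y'),\qquad U=\tilde K-K .
\]
Both are symmetric.
For $p\in\Pi_m$, the function $\mathcal Kp(x)=\int K(x,y)p(y)\dd\mu(y)$ lies in $\Pi_m$ by the Funk--Hecke formula.
The two identities of proposition~\ref{prop:pi} then give
\begin{equation}\label{eq:tilde}
 \int\tilde K(x,y)p(y)\dd\nu(y)=\int\mathcal Kp\dd\pi_x=\mathcal Kp(x).
\end{equation}

\emph{Step 2: the correction is small.}
In the integral that defines $\tilde K$, the distances $\norm{x'-y'}$ and $\norm{x-y}$ differ by at most $\epsilon r$.
Hence $U(x,y)=0$ if $\norm{x-y}>1.02r$.
We claim that
\begin{equation}\label{eq:U}
 |U|\le C^me^{-0.9Am}.
\end{equation}
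Recall that $1/4t=Am/r^2$.
If $\norm{x-y}>(1-\epsilon)r$, every value of $K$ involved is at most $e^{-(1-2\epsilon)^2Am}\le e^{-0.9Am}$, and \eqref{eq:U} follows.
Otherwise the truncation is inactive, and $K(x',y')=K(x,y)e^w$ with
\[
 w=\frac{Am}{r^2}\big(\norm{x-y}^2-\norm{x'-y'}^2\big),\qquad|w|\le2A\epsilon m\le m .
\]
As $w$ is affine in $x'\cdot y'$, the sum $\sum_{j\le m}w^j/j!$ lies in $\Pi_m$ in each of $x'$ and $y'$.
Its integral against $\pi_x\otimes\pi_y$ is therefore its value at $(x,y)$, which is $1$.
The remainder of the exponential series is at most
\[
 e^{|w|}\frac{|w|^{m+1}}{(m+1)!}\le(2e^2A\epsilon)^{m+1}\le e^{-Am}.
\]
This proves \eqref{eq:U} in the second case too.

\emph{Step 3: shortening the edges of the correction.}
The kernel $\tilde K$ may be negative for $\norm{x-y}$ close to $r$.
For $\norm{x-y}\le1.02r$, let $z$ be the midpoint of the shortest arc from $x$ to $y$.
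Since $r\le1$, $z$ is within $0.6r$ of both points.
Put $H^{xy}=H^{yx}=H_{z,r/10}$, which is defined because $r/10\ge s_*$.
Integrating only where $U\ne0$, set
\begin{align*}
 V(x,y)&=\int U(x,y')\,H^{xy'}(y',y)\dd\nu(y'),\\
 Z(x,y)&=\iint U(x',y')\,H^{x'y'}(x',x)\,H^{x'y'}(y',y)\dd\nu(x')\dd\nu(y'),\\
 W(x,y)&=K(x,y)+V(x,y)+V(y,x)-Z(x,y).
\end{align*}
The kernels $Z$ and $W$ are symmetric.
For $p\in\Pi_m$, the reproducing property and the symmetry of $U$ give
\begin{align*}
 \int V(x,y)p(y)\dd\nu(y)&=\int U(x,y')p(y')\dd\nu(y'),\\
 \int Z(x,y)p(y)\dd\nu(y)&=\iint U(x',y')H^{x'y'}(x',x)p(y')\dd\nu(x')\dd\nu(y')=\int V(y,x)p(y)\dd\nu(y).
\end{align*}
So $W$ acts on $\Pi_m$ as $K+U=\tilde K$ does, and \eqref{eq:exact} follows from \eqref{eq:tilde}.

If $V(x,y)\ne0$, then $y$ is within $0.1r$ of a midpoint that is within $0.6r$ of $x$.
If $Z(x,y)\ne0$, then $x$ and $y$ are within $0.1r$ of the same midpoint.
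Thus $W=K$ when $\norm{x-y}>0.7r$.
In the integrals that define $V$ and $Z$, each factor $H$ is at most $C^mr^{-2}$, and each variable ranges in $B(x,1.02r)$, whose $\nu$-measure is at most $Cr^2$.
By \eqref{eq:U}, $|W-K|\le C^me^{-0.9Am}$.
Since $K\ge e^{-0.49Am}$ for $\norm{x-y}\le0.7r$, we obtain
\[
 |W-K|\le(Ce^{-0.4A})^mK\qquad\text{on }\Sp\times\Sp .
\]
Choose $A$ so that $Ce^{-0.4A}\le\frac12$.
\end{proof}

\section{Proof of theorem \ref{th:upper}}

\paragraph{Preliminaries.}
From now on $A$ and $M$ are fixed absolute constants.
We have $d^2\le t=M^2md^2/4A\le1$ and, since $Am\ge2$,
\[
 \int K(y,x)\dd\mu(x)\le t,\qquad\kappa=t^2\int_0^{Am}we^{-w}\dd w\in[t^2/2,\,t^2].
\]
The operator $\cL^\circ f(y)=\kappa^{-1}\int K(y,x)(f(y)-f(x))\dd\mu(x)$ commutes with rotations.
It multiplies the harmonics of degree $l$ by
\[
 \lambda_l=\frac1\kappa\int_0^{r^2/4}e^{-v/t}\big(1-P_l(1-2v)\big)\dd v .
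\]
On $[-1,1]$ we have $|P_l''|\le P_l''(1)\le l^2(l+1)^2/8$, and $P_l'(1)=l(l+1)/2$.
So $1-P_l(1-2v)\ge l^2v/2$ whenever $l(l+1)v\le2$.
The integrand is nonnegative, and keeping only $v\le d^2$ gives
\begin{equation}\label{eq:lambda}
 \lambda_l\ge\frac{c\,l^2d^4}{t^2}\ge\frac{c\,(ld)^2}{mt}\qquad\text{for }1\le l\le N .
\end{equation}
Let $\cD=\cL-\cL^\circ$.
By \eqref{eq:exact} with $p=1$, the terms in $f(y)$ cancel, so that
\[
 \cD f(y)=\int f\dd\tau_y,\qquad\tau_y=\kappa^{-1}\big(K(y,\cdot)\mu-W(y,\cdot)\nu\big).
\]
The measure $\tau_y$ is supported in $B(y,r)$ and annihilates $\Pi_m$.
As $W\ge0$, it has $\norm{\tau_y}_\TV\le4/t$.

\begin{prop}\label{prop:band}
For $\ell\ge1$ and $f\in\Pi_\ell$, we have $\norm{\cD f}_\infty\le t^{-1}(C\ell d)^{m+1}\norm f_\infty$.
If moreover $\ell\le N$, then
\[
 \norm{\cD f}_{L^2(\nu)}\le t^{-1}(C\ell d)^{(m+1)/2}\norm f_{L^2(\mu)} .
\]
\end{prop}
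\begin{proof}
The first bound is immediate if $\ell\le m$, since then $\cD f=0$.
It follows from $\norm{\tau_y}_\TV\le4/t$ if $4M\ell d>1$.
In the remaining case, $w_0=m/2\ell$ satisfies $2r\le w_0\le\frac12$.

Use the coordinates \eqref{eq:stereo} centered at $y$.
Let $F(u)=(1+|u|^2)^mf(x(u))$, and let $Q$ be its Taylor polynomial of degree $m$ at $0$.
Then $p=Q(u)(1+|u|^2)^{-m}$ lies in $\Pi_m$, because $u/(1+|u|^2)$ and $1/(1+|u|^2)$ are affine in $x$.
For a unit vector $\bm e\in\R^2$, we have $f(x(w\bm e))=h(2\arctan w)$, where $h$ is a trigonometric polynomial of degree at most $\ell$ bounded by $\norm f_\infty$.
By the maximum principle, $|h(\theta)|\le e^{\ell|\operatorname{Im}\theta|}\norm f_\infty$ for complex $\theta$.
For complex $|w|\le w_0$ we have $|2\arctan w|\le3|w|$, so
\[
 |F(w\bm e)|\le(5/4)^me^{3m/2}\norm f_\infty\le6^m\norm f_\infty .
\]
On $B(y,r)$ we have $|u|\le r\le w_0/2$.
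Cauchy's estimates then give
\[
 |f-p|\le|F-Q|\le2\cdot6^m(r/w_0)^{m+1}\norm f_\infty\qquad\text{on }B(y,r).
\]
Since $r/w_0=2M\ell d$ and $\cD f(y)=\int(f-p)\dd\tau_y$, the first bound follows.

For the second, write $\cD f(y)=\int\Gamma(y,z)f(z)\dd\mu(z)$ with $\Gamma(y,z)=\int\Phi_\ell(x,z)\dd\tau_y(x)$.
The first bound, applied to $\Phi_\ell(\cdot,z)\in\Pi_{2\ell}$, and the decay in proposition~\ref{prop:kernel} give respectively
\[
 |\Gamma(y,z)|\le\frac{\ell^2}t(C\ell d)^{m+1},\qquad
 |\Gamma(y,z)|\le\frac{C\ell^2}t\,\frac{(1+\ell r)^6}{(1+\ell\norm{y-z})^6}.
\]
Here $\ell r\le Mm$, so the geometric mean of the two bounds gives
\[
 |\Gamma(y,z)|\le t^{-1}(C\ell d)^{(m+1)/2}\cdot\ell^2(1+\ell\norm{y-z})^{-3}.
\]
The last factor has integral at most $C$ against $\mu$ in $z$.
The same holds against $\nu$ in $y$, because $\omega_i\le\frac32\mu(\sigma_i)$ and $\ell d\le1$.
Schur's test ends the proof.
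\end{proof}

\begin{proof}[Proof of theorem \ref{th:upper}]
(a) Apply proposition~\ref{prop:taylor} to $\zeta=\kappa^{-1}W(y,\cdot)\nu$.
By \eqref{eq:exact}, it agrees with $\kappa^{-1}K(y,\cdot)\mu$ on $\Pi_3$.
That space contains $\norm{x-y}^2$ and $\norm{x-y}^4$, so $M_2=4$ and $M_4\le64t$.

(b) The commutator equals $R(g)\cD f-\cD R(g)f$.
By \eqref{eq:taylor},
\[
 |\cD f(y)|=\Big|\int(f-F_m)\dd\tau_y\Big|\le C_m\frac{r^{m+1}}t\norm f_{C^{m+1}}\le C_md^{\,m-1}\norm f_{C^{m+1}},
\]
and the same bound holds for $R(g)f$.

(c) Since $\nu$ is exact on $\Pi_{2N}$, $T$ is an isometry from $\Pi_N\subset L^2(\mu)$ into $L^2(\nu)$, and $I$ is its adjoint.
Thus $IT$ is the identity of $\Pi_N$, and $\bR(g)$ is a contraction of $L^2(\nu)$.
For $f\in\Pi_N$ we have $\cL^\circ f\in\Pi_N$, and therefore
\begin{equation}\label{eq:comm}
 \bL Tf=T\cL^\circ f+T\cD f,\qquad
 \bR(g)\bL Tf-\bL\bR(g)Tf=\bR(g)T\cD f-T\cD R(g)f .
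\end{equation}
Now $\cD$ vanishes on $\Pi_m\subset\Pi_N$, and $\lambda_l>0$ for $1\le l\le N$.
This proves (c).

(d) Let $\ell\le N$, and let $f_j$, $j\ge0$, be the part of $f$ with degrees in $(2^{-j-1}\ell,2^{-j}\ell]$.
By \eqref{eq:lambda}, $\norm{f_j}_{L^2(\mu)}\le Cmt\,(2^{-j}\ell d)^{-2}\norm{\cL^\circ f}_{L^2(\mu)}$.
Apply proposition~\ref{prop:band} to each nonzero $f_j$ and sum over $j$.
As $m\ge4$, the geometric series is bounded and the factor $Cm$ can be absorbed, which gives
\[
 \norm{\cD f}_{L^2(\nu)}\le\delta\norm{\cL^\circ f}_{L^2(\mu)},\qquad\delta=(C\ell d)^{(m-3)/2}.
\]
The same holds for $R(g)f$, and $\delta\le\frac12$ if $\ell d\le c$.
By \eqref{eq:comm}, in $L^2(\nu)$ the commutator has norm at most $2\delta\norm{\cL^\circ f}_{L^2(\mu)}$, while $\bL Tf$ has norm at least $\frac12\norm{\cL^\circ f}_{L^2(\mu)}>0$.
Passing to $\norm\cdot_\V$ changes the squared ratio by a factor at most $3$.
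Hence $E_{\bL}(f,g)\le48\delta^2\le(C\ell d)^{m-3}$.
\end{proof}

\section{Proof of theorem \ref{th:lower}}

We show that each nonzero row of $\bL$ fails to be invariant under some rotation about its own vertex.
The witness is a band-limited function that singles out one pixel among its neighbors, at the price of being exponentially large far away.
This is the phenomenon of superoscillation \citep{ferreira}, realized here with a Jackson-type kernel.
Let $\bar b_i=\max_{j\ne i}|b_{ij}|$.

\begin{prop}\label{prop:row}
Under the hypotheses of theorem~\ref{th:lower}, for each $i$ with $\bar b_i>0$ there are a rotation $g_i$ that fixes $x_i$ and a function $\phi\in\Pi_\ell$ such that the functional $\Lambda_if=(\bL TR(g_i)f)_i-(\bL Tf)_i$ satisfies
\[
 |\Lambda_i\phi|\ge\bar b_i/2,\qquad(\ell+1)\norm\phi_{L^2(\mu)}\le\Big(\frac C{\ell q}\Big)^{CD}.
\]
\end{prop}
\begin{proof}
Let $z=x_{j_0}$ be a neighbor with $|b_{ij_0}|=\bar b_i$.
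We have $q\le\norm{z-x_i}\le Dq\le1$, so the orbit of $z$ under the rotations about $x_i$ is a circle of radius at least $q/2$.
Choose such a rotation $g_i$ with $\norm{g_i^{-1}z-z}=q/2$. Then
\[
 \Lambda_if=\sum_{j:\,b_{ij}\ne0}b_{ij}\big(f(x_j)-f(g_i^{-1}x_j)\big).
\]
Apart from the term $b_{ij_0}f(z)$, this sum evaluates $f$ only at points $y$ with $q/2\le\norm{y-z}\le2Dq$.
These points form two $q$-separated families.
Counting them in dyadic annuli about $z$ gives
\begin{equation}\label{eq:sum}
 \sum_y\norm{y-z}^{-4}\le Cq^{-4}.
\end{equation}

Let $a$ be an odd integer in $[C_3D,3C_3D]$, where $C_3\ge1$ is chosen below.
Taking the constant in the hypothesis $\ell\ge CD$ to be at least $6C_3$, we have $\ell\ge2a$.
So $h=\lfloor\ell/2a\rfloor\ge\ell/4a$.
The function $G(s)=\sin(a\arcsin s)/(as)$ is an even polynomial of degree $a-1$, equal up to sign to the Chebyshev polynomial of degree $a$ divided by $as$.
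It satisfies
\[
 G(0)=1,\qquad|G(s)|\le\min\Big\{1,\frac1{a|s|}\Big\}\ \text{ for }|s|\le1,\qquad|G(s)|\le(2|s|)^a\ \text{ for }|s|\ge1 .
\]
Let $\theta$ be the geodesic distance to $z$, let $\theta_0=\pi Dq$, and define
\[
 \phi=G\Big(\frac{\sin(h\theta/2)}{\sin(h\theta_0/2)}\Big)^4\,\Big(\frac{\sin(h\theta/2)}{h\sin(\theta/2)}\Big)^2 .
\]
This is a polynomial in $\cos\theta$ of degree at most $2(a-1)h+h-1\le\ell$, and $\phi(z)=1$.

Since $\ell q\le1$ and $a\ge D$, we have $h\theta_0\le\pi/2$.
By concavity of the sine, the argument of $G$ lies in $[\theta/\theta_0,1]$ when $\theta\le\theta_0$.
Each point $y$ in \eqref{eq:sum} has $\norm{y-z}\le\theta\le\theta_0$, and the second factor of $\phi$ is at most $1$. Hence
\[
 \sum_y|\phi(y)|\le\sum_y\Big(\frac{\pi Dq}{a\norm{y-z}}\Big)^4\le\frac C{C_3^4}\le\frac12
\]
for $C_3$ large.
This gives $|\Lambda_i\phi|\ge\bar b_i/2$.

For the norm, $\sin(h\theta_0/2)\ge hDq\ge c\,\ell q$, so the first factor of $\phi$ is at most $(C/\ell q)^{4a}$ everywhere.
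The second is at most $\min\{1,1/(h^2v)\}$, where $v=\sin^2(\theta/2)$ is uniform on $[0,1]$.
Its $L^2(\mu)$ norm is thus at most $\sqrt2/h$.
Finally $(\ell+1)/h\le8a$, and the bound follows.
\end{proof}

\begin{proof}[Proof of theorem \ref{th:lower}]
Let $f$ be the white noise in $\Pi_\ell$.
Its law is rotation invariant, and each value $f(x)$ has variance $1$ by the addition formula.
If $\bar b_i>0$, then $\Lambda_if$ is a centered Gaussian variable with standard deviation at least $|\Lambda_i\phi|/((\ell+1)\norm\phi_{L^2(\mu)})$.
So $\mathbb E|\Lambda_if|\ge2\vartheta\,\bar b_i$, with $\vartheta=(c\,\ell q)^{CD}$.

Since $ITf=f$, the vector $X(f,g)=\bR(g)\bL Tf-\bL\bR(g)Tf$ has entries
\[
 X_i(f,g)=(I\bL Tf)(g^{-1}x_i)-(\bL TR(g)f)_i .
\]
The first term does not change when $g$ is replaced by $g_ig$.
The reconstruction therefore cancels in the difference
\[
 X_i(f,g)-X_i(f,g_ig)=\Lambda_i\big(R(g)f\big).
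\]
The pairs $(f,g)$ and $(f,g_ig)$ have the same law, and $R(g)f$ has the law of $f$.
Hence $\mathbb E|X_i|\ge\vartheta\,\bar b_i$, which is also true if $\bar b_i=0$.
By Jensen's inequality for the norm $\norm\cdot_\V$,
\[
 \big(\mathbb E\norm X_\V\big)^2\ge\sum_i\mu(\sigma_i)\big(\mathbb E|X_i|\big)^2\ge\vartheta^2\sum_i\mu(\sigma_i)\bar b_i^2 .
\]
Each row has at most $CD^2$ nonzero entries, so $\mathbb E\norm{\bL Tf}_\V^2\le CD^4\sum_i\mu(\sigma_i)\bar b_i^2$.
Also $\bL Tf\ne0$ almost surely, because some $\Lambda_i$ is nonzero on $\Pi_\ell$.
By the Cauchy--Schwarz inequality,
\[
 \overline E_{\bL,\ell}=\mathbb E\frac{\norm X_\V^2}{\norm{\bL Tf}_\V^2}\ge\frac{(\mathbb E\norm X_\V)^2}{\mathbb E\norm{\bL Tf}_\V^2}\ge\frac{\vartheta^2}{CD^4}\ge(c\,\ell q)^{CD}.\qedhere
\]
\end{proof}

\section{Proof of theorem \ref{th:main}}

\begin{proof}
Constants now depend on $\gamma$.
Comparing areas gives $d\ge2/\sqrt n$ and $q\le4/\sqrt n$, so $d\asymp q\asymp n^{-1/2}$.

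\emph{Upper bounds.}
Let $m=\lfloor c_2\sqrt k\rfloor$, with $k$ large enough that $m\ge4$.
By separation, a cap of radius $r=Mmd$ contains at most $Cm^2$ vertices.
For $c_2$ small, this number is at most $k$, and $r\le1$ because $k<n$.
So \eqref{eq:weights} defines a $k$-NN Laplacian, which does not depend on $\ell$.
For $\ell\le c\sqrt n$, the base $C\ell d$ in theorem~\ref{th:upper}(d) is at most $(\ell^2/n)^{1/4}$.
Since $m-3\ge c_2\sqrt k/8$, the first bound follows.
If $k\ge C\ell^2$, then $m\ge\ell$, and the error is zero by theorem~\ref{th:upper}(c).

\emph{Lower bound.}
Let $d\le s\le2$.
Every patch that meets $B(x,s-d)$ has its vertex in $B(x,s)$ and measure at most $d^2/4$.
So $B(x,s)$ contains at least $(s/d-1)^2$ vertices.
The $k$ nearest neighbors of a vertex therefore lie within distance $d(1+\sqrt{k+1})\le3\gamma\sqrt k\,q$.
Theorem~\ref{th:lower} applies with $D=3\gamma\sqrt k$ when $k\le c\ell^2$ and $\ell\le c\sqrt n$.
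After decreasing the constant in the last condition, the base $c\,\ell q$ in that theorem is at least $\ell^2/n$.

\emph{Number of neighbors.}
Let $u$ be the minimum in \eqref{eq:cost}, so that $1\le u\le\ell$.
By the upper bounds, $k=\lceil Cu^2\rceil$ reaches the error $\varepsilon$, and this $k$ is less than $n$ for $\ell\le c\sqrt n$.
Conversely, suppose that $E^*(k,\ell)\le\varepsilon$.
By the lower bound, either $k>c\ell^2$ or $C\sqrt k\log(n/\ell^2)\ge\log(1/\varepsilon)$.
As $k\ge1$, both cases give $k\ge cu^2$.
\end{proof}

\end{document}
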